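# Logarithmically Many Posterior Samples and Polynomial Time Suffice for Near Bayes-Optimal Control under a Common Likelihood Ratio Budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a simulation model is calibrated on few observations, a control policy should be chosen for the whole posterior distribution of models. Green simulation methods replace the posterior by a small sample of models, link them through likelihood ratios, and search for a locally optimal policy. We study how large this sample must be and whether the global optimum can be found.

We consider finite Markov decision processes with $n$ stage–state–action triples and bounded total reward. We assume a *common likelihood ratio budget*: the one-step likelihood ratio variance against a reference model, maximized over models and then summed along a trajectory, has expectation at most $\kappa$ under every model and policy. The posterior is otherwise arbitrary. For fixed $\kappa$ and $\varepsilon$, we prove that $O(\log n)$ posterior samples determine the values of all history-dependent policies to within $\varepsilon$, and that this order is optimal. We then give a randomized polynomial-time algorithm for an $\varepsilon$-Bayes-optimal policy. It extends to worst-case control over an explicit list of models. The constants and the degree of the polynomial grow very quickly with $\kappa$ and $1/\varepsilon$. Under the same assumptions, the value of the best Markov policy is NP-hard to approximate.

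**Keywords** Bayesian reinforcement learning · Green simulation · Likelihood ratio · Model uncertainty · Latent Markov decision process · Approximation scheme

## 1 Introduction

In biopharmaceutical manufacturing, a single real experiment is so costly that control policies are often designed on a digital twin. The twin is fitted to a handful of batches, so its parameters remain uncertain. Zheng, Xie and Feng (2021) therefore maximize the posterior expected reward. Their green simulation assisted policy gradient (GS-PG) represents the posterior by $B$ sampled models and uses likelihood ratios to share trajectories among them.

Two questions about this approach remain. The first is statistical. An optimizer that knows the sampled models can overfit them, and a policy with memory has many ways to do so. How large must $B$ be? The second is computational. Gradient methods seek stationary points, while the global problem is intractable in general (Steimle et al. 2021). Does overlap between the models, which is what makes likelihood ratios useful, also make global optimization possible?

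We answer both questions for finite processes with bounded total reward whose models share a likelihood ratio budget $\kappa$ (Assumptions A.1 and A.2). A typical case is a process of horizon $H$ whose transition probabilities are known up to relative errors of order $H^{-1/2}$. Such errors can change a policy's value by a constant, and the controller can learn about them during the run. We place no restriction on the number of unknown parameters or on their dependence.

The contributions, all for fixed $\kappa$ and accuracy $\varepsilon$, are as follows.

- A single set of $B=O(\log n)$ posterior samples is accurate for all history-dependent policies at once (Theorem 1). It can therefore be reused throughout any optimization procedure.
- An $\varepsilon$-Bayes-optimal policy can be computed in randomized polynomial time (Theorem 2). To our knowledge, no such scheme was known under these assumptions. It covers worst-case control over a list of models, and weak-signal bandits with any number of correlated arms.
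- The order $\log n$ cannot be improved, and it fails if each model has its own budget (Proposition 1). Unless P = NP, no polynomial-time scheme exists for the best Markov policy (Proposition 2).

These are complexity results. The constants we obtain are far too large for direct use.

The paper is organized as follows. Section 2 reviews related work, and Section 3 states the problem. Section 4 studies the reuse of posterior samples. Section 5 develops the algorithm, and Section 6 gives the lower bounds. Section 7 concludes. The proofs are in the appendices.

## 2 Literature Review

Green simulation reuses the output of earlier experiments through likelihood ratios (Feng and Staum 2017). Zheng et al. (2021) apply it across both policies and posterior models. Later work analyzes reuse across policies and obtains rates of convergence to stationary points (Montenegro et al. 2026, Zheng et al. 2026). These studies do not address global optimality under model uncertainty.

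Control of an unknown model drawn from a known distribution is studied under the names Bayes-adaptive, multi-model and latent Markov decision process (MDP); see Duff (2002), Steimle et al. (2021) and Kwon et al. (2021). The problem is PSPACE-hard in general. Worst-case control with coupled uncertainty is also hard (Wiesemann et al. 2013). Quasi-polynomial algorithms exist when observations are informative, as in observable, separated or decodable models (Golowich et al. 2022, Chen et al. 2024, Dobson et al. 2026). Arumugam and Singh (2022) similarly exploit a short time to resolve uncertainty.

Our models are instead hard to tell apart. For bandits this is the weak-signal regime of Kuang and Wager (2024). There, Adusumilli (2025) characterizes the Bayes-optimal policy by a partial differential equation whose dimension grows with the number of arms.

The closest sample size bounds come from meta reinforcement learning (RL). The general bound of Tamar et al. (2022) involves the $H$-th power of the largest one-step likelihood ratio. This is $\exp(\Theta(\sqrt H))$ in the typical case above. The bound of Rimon et al. (2022) needs no overlap, but it is exponential in the dimension of the prior. Theorem 1 can also be read as a version of the soft covering lemma (Wyner 1975) that holds against all adaptive controllers.

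Our proofs borrow several ideas. The smoothing lemma combines the envelope of Moreau (1965) with the PAC-Bayesian treatment of quadratic forms (Catoni 2007, Oliveira 2016). The planner adapts moment relaxations of occupation measures (Lasserre et al. 2008), the averaging of shifted control problems (Krylov 2000), and rounding by polynomial kernels (Fang and Fawzi 2021).

## 3 Bayesian Reinforcement Learning with Overlapping Models

### 3.1 Process Control under Model Uncertainty

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and a fixed initial state. Write $x=(t,s,a)$ and $x_t=(t,s_t,a_t)$, and let $n=H|\mathcal S||\mathcal A|\ge2$. A model $\omega$ specifies transition probabilities $p(s'|x;\omega)$ and rewards $r(x;\omega)$. It is drawn once from a posterior $\nu$ on a Borel set $\Omega$ of models. The controller observes only the states, so any observed payoff is part of the state.

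A *policy* $\pi$ may depend on the entire history and on an independent random seed. A *Markov* policy draws each action from a distribution that depends only on $(t,s_t)$. The probability of a trajectory $\tau$ factors as $q(\tau;\pi)h(\tau;\omega)$, where $q$ depends only on the policy and
$$h(\tau;\omega)=\prod_{t=1}^Hp(s_{t+1}|x_t;\omega).$$
We seek a policy that nearly attains
$$\mu^*=\max_\pi\mu(\pi;\nu),\qquad \mu(\pi;\nu)=\int\mu(\pi;\omega)\,\nu(d\omega),\qquad \mu(\pi;\omega)=\mathbb E^\pi_\omega\sum_{t=1}^Hr(x_t;\omega).$$

We are given a reference transition model $p_0$, such as the nominal digital twin, with likelihood $h_0$ and expectation $\mathbb E_0^\pi$. We can also draw models from $\nu$, each returned as a table. Running time counts these draws, random numbers, arithmetic operations and evaluations of elementary functions.

### 3.2 The Common Likelihood Ratio Budget

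The largest one-step likelihood ratio variance at $x$ is
$$\chi(x)=\sup_{\omega\in\Omega}\ \sum_{s'}\frac{\big(p(s'|x;\omega)-p_0(s'|x)\big)^2}{p_0(s'|x)}\in[0,\infty].\tag{1}$$
We make two assumptions.

**A.1** (Bounded reward) There is a function $\bar r\le1$ with $|r(x;\omega)|\le\bar r(x)$ for all $x$ and $\omega$. It satisfies $\sum_t\bar r(x_t)\le1$ on every trajectory that is possible under $p_0$ or under some model.

**A.2** (Common budget) For every $\omega\in\Omega$ and every policy $\pi$, $\ \mathbb E_\omega^\pi\sum_{t=1}^H\chi(x_t)\le\kappa$.

For example, A.2 holds if every model lies within $\chi^2$-divergence $\kappa/H$ of $p_0$ at every $x$. The supremum over models is taken *before* the sum over time. Section 6 shows that this order is essential.

## 4 Reusing One Posterior Sample for All Policies

Draw $\omega_1,\dots,\omega_B$ independently from $\nu$, and let $\nu_B$ be their empirical distribution.

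**Theorem 1.** *Suppose A.1 and A.2 hold, and let $\varepsilon\in(0,1)$. There is a constant $c(\kappa,\varepsilon)\le\exp\exp O((1+\kappa)/\varepsilon)$ with the following property. If $B\ge c(\kappa,\varepsilon)\ln n$, then with probability at least $1-n^{-2}$, every policy $\pi$ satisfies*
$$|\mu(\pi;\nu_B)-\mu(\pi;\nu)|\le\frac\varepsilon3$$
*and*
$$\sum_\tau q(\tau;\pi)\Big|\frac1B\sum_{b=1}^Bh(\tau;\omega_b)-\int h(\tau;\omega)\,\nu(d\omega)\Big|\le\frac\varepsilon3 .$$

The second inequality concerns the mixture that GS-PG uses as its target distribution. It shows that this mixture is accurate for every bounded trajectory functional, even at policies chosen after seeing the sample. The proof, in Appendix C, rests on the next two lemmas.

### 4.1 Regularized Likelihood Ratios

Throughout, set
$$\eta=\varepsilon/40,\qquad K=(4\kappa+1)/\eta,\qquad J=4K,\qquad R=4e^K/\eta .$$
Fix $\omega_1,\dots,\omega_B\in\Omega$. Let $\chi_B(x)$ be (1) with the supremum restricted to these models. Define
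$$\beta(x)=\frac{1+\lfloor4H\chi_B(x)\rfloor}{H},\qquad C_t=\sum_{i\le t}\beta(x_i).$$
We call $C_t$ the *clock*.

When $\beta(x)\le K$, clip the ratio $p(s'|x;\omega_b)/p_0(s'|x)$ to $[1/(2K),2K]$ and divide it by its mean under $p_0(\cdot|x)$. Call the result $\lambda_b(x,s')$. The regularized likelihood ratio vector $L_t\in\mathbb R^B$ is
$$L_t(b)=\prod_{i\le t:\ C_i\le K}\lambda_b(x_i,s_{i+1}).$$

**Lemma 1.** *Under A.2, the following hold for every $b$ and every policy $\pi$.*

*(a) If $\beta(x)\le K$, then $\lambda_b(x,\cdot)$ takes values in $[1/J,J]$. Under $p_0(\cdot|x)$ it has mean 1 and variance at most $\beta(x)$.*

*(b) Under the reference model, $L_t(b)$ is a martingale with $\mathbb E_0^\pi L_H(b)^2\le e^K$ and $\mathbb E_0^\pi L_H(b)^{-1}\le e^{JK}$.*

*(c) $\sum_\tau q(\tau;\pi)\,|h(\tau;\omega_b)-h_0(\tau)L_H(b)|\le3\eta$.*

The proof is in Appendix A.

### 4.2 A Smoothing Lemma

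Write $\odot$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean norm. After symmetrization, overfitting means the following. A controller that knows a random sign vector $\sigma$ steers the martingale $\sigma\odot L_t$ until it correlates with one of about $n$ fixed test vectors.

The usual maximal inequality controls these correlations through the increments, at the cost of a factor $\sqrt{\log n}$. The increments themselves contain $\sigma\odot L_t$, so the argument must be repeated, and the factors multiply. The next lemma avoids this loss.

Call a seminorm $N$ on $\mathbb R^B$ *$w$-thin* if $N\le\|\cdot\|$ and $\mathbb EN(g)\le w\sqrt B$ for a standard Gaussian vector $g$.

**Lemma 2.** *Let $\mathcal D$ be a family of at most $n$ random vectors in $\mathbb R^B$. Suppose each $\delta\in\mathcal D$ has a number $\beta_\delta>0$ such that, for all $b$,*
$$\mathbb E\delta_b=0,\qquad\mathbb E\delta_b^2\le\beta_\delta,\qquad0\le1+\delta_b\le J.$$
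*Let $\alpha,w\in(0,1]$ with $\ln n\le w^2B$, and let $N$ be $w$-thin. Then there are a function $F:\mathbb R^B\to[0,\infty)$ and a $(5J\sqrt w/\alpha)$-thin seminorm $N'$ such that, for all $\|m\|\le1$ and $\delta\in\mathcal D$,*
$$N(m)^2\le F(m)\le2N(m)+\alpha,\tag{2}$$
$$\mathbb EF(m+m\odot\delta)\le F(m)+\beta_\delta N'(m)^2.\tag{3}$$

No logarithm appears in (3). We obtain $F$ by smoothing with Gaussian noise that is large in each coordinate, yet small as measured by $N$. The Hessian of $F$ then depends on $m$ only through a very noisy observation. As a result, all of its Hessians together still define a thin seminorm. The proof is in Appendix B.

## 5 Green Simulation Assisted Global Policy Optimization

It remains to optimize against $B=O(\log n)$ models. Dynamic programming on a grid of likelihood vectors accumulates rounding error over $H$ steps. The standard grid therefore has $H^{\Theta(B)}$ points, which is not polynomial. We instead keep the likelihoods exact and smooth their distribution once.

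### 5.1 Randomly Shifted Log-Likelihoods

Let $a_0=JK+\ln(R/\eta)$ and $\Gamma=a_0+\ln R+1$. Let $\varphi$ be the continuous $\Gamma$-periodic function that equals $e^\ell$ on $[-a_0,\ln R]$ and is linear on $[\ln R,\ln R+1]$. It is $R$-Lipschitz and takes values in $[0,R]$.

We work on the torus $(\mathbb R/\Gamma\mathbb Z)^B$ with its uniform probability measure. For an integer $M$, put $d=M^B$ and
$$e(u)=\big(\exp(2\pi \mathrm i\langle k,u\rangle/\Gamma)\big)_{k\in\{0,\dots,M-1\}^B}\in\mathbb C^d .$$
For a Hermitian $d\times d$ matrix $X$, write $X[u]=e(u)^*Xe(u)$.

Let $X_0=e(0)e(0)^*/d$. Then $X_0[\cdot]$ is a probability density, namely a product of Fejér kernels. Let $\xi$ be an independent random shift with this density. The Fejér kernel concentrates at zero as $M$ grows. We can therefore fix $M=M(\kappa,\varepsilon)$ so that $\mathbb E\,\mathrm{dist}(\xi_b,0)\le\eta/R$.

With coordinatewise logarithms, define
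$$u_t=\xi+\ln L_{t-1},\qquad f_x(u)=\frac1B\sum_br(x;\omega_b)\varphi(u_b),\qquad\hat\mu(\pi)=\mathbb E_0^\pi\sum_tf_{x_t}(u_t).$$
As in green simulation, all $B$ models are evaluated on trajectories of a single reference model.

### 5.2 A Convex Program and the Algorithm

Let $y_t=(s_t,C_{t-1})$, with all clock values above $K$ merged. This augmented state takes at most $|\mathcal S|(HK+2)$ values. A tuple $(t,y,a)$ determines a triple $x$. Together with $s'$, it also determines the next state $y'$ and the increment $\Delta$ of $\ln L$. Put $U_\Delta=\mathrm{diag}(e(\Delta))$.

Our variables are Hermitian matrices $X_{t,y,a}\succeq0$ of trace at most 1. The function $X_{t,y,a}[u]$ represents the joint density of $(y_t,a_t,u_t)$. Violations of flow conservation are measured by
$$Z_{1,y}=\sum_aX_{1,y,a}-\mathbf 1\{y=y_1\}X_0,$$
$$Z_{t+1,y'}=\sum_aX_{t+1,y',a}-\sum_{(y,a,s')\to y'}p_0(s'|x)\,U_\Delta X_{t,y,a}U_\Delta^*\qquad(t<H).$$
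Writing $\|\cdot\|_{\rm tr}$ for the trace norm, we maximize the concave function
$$\Psi(X)=\sum_{t,y,a}\int f_x(u)X_{t,y,a}[u]\,du-RH\sum_{t,y}\|Z_{t,y}\|_{\rm tr}.\tag{4}$$

**Algorithm 1: Global Policy Optimization with Reused Posterior Samples**

**Input:** the reference model $p_0$, a posterior sampler, $\kappa$ and $\varepsilon$.

1. Draw $B=\lceil c(\kappa,\varepsilon)\ln n\rceil$ models and compute $\beta$ and $\lambda_b$.
2. Find a feasible $X$ that maximizes (4) to within $\eta$.
3. Return the following policy $\pi_X$. Draw $\xi$ once and track $(y_t,u_t)$. At stage $t$, choose $a$ with probability proportional to $X_{t,y_t,a}[u_t]$, or uniformly if all these numbers vanish.

### 5.3 Optimality and Computational Cost

**Theorem 2.** *Suppose A.1 and A.2 hold, and let $\varepsilon\in(0,1)$. With probability at least $1-n^{-2}$, Algorithm 1 returns a policy with*
$$\mu(\pi_X;\nu)\ge\mu^*-\varepsilon .$$
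*Computing and executing this policy takes time at most $n^{c'(\kappa,\varepsilon)}$, where $c'$ depends only on $\kappa$ and $\varepsilon$.*

The proof is in Appendix D. The following consequences are proved in Appendix E.

**Corollary 1** (Worst-case control). *Let $\Omega$ be an explicit finite list of models satisfying A.1 and A.2. For fixed $\kappa$ and $\varepsilon$, a policy maximizing $\min_{\omega\in\Omega}\mu(\pi;\omega)$ to within $\varepsilon$ can be found, with probability at least $2/3$, in time polynomial in $n$ and $|\Omega|$.*

**Corollary 2** (Weak-signal bandits). *Fix $b_0>0$ and $\varepsilon\in(0,1)$. Consider $H\ge4b_0^2$ pulls of $m$ Bernoulli arms with means $1/2+\omega_a/\sqrt H$. Let $\omega$ have any joint prior on $[-b_0,b_0]^m$ that can be sampled. A policy whose Bayes regret is within $\varepsilon b_0\sqrt H$ of the minimum can be found in randomized time polynomial in $m$ and $H$.*

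## 6 Limits of Sample Reuse and Policy Optimization

The first result shows that Theorem 1 has the right order and needs a common budget.

**Proposition 1.** *Fix an integer $j\ge1$. For every $k\ge2$ there is a family of models satisfying A.1, with $\log n=\Theta(k)$, that has the following properties.*

*(a) For each model, its own one-step $\chi^2$-divergences from $p_0$ sum to $j$ along every trajectory. When $j=1$, A.2 holds with $\kappa=1$.*

*(b) Every method that sees at most $k^j/2$ posterior samples has expected optimality gap at least $1/4$ for some posterior on the family.*

Thus $\Omega(\log n)$ samples are necessary under A.2. If each model only has a budget of its own, $\Omega((\log n)^j)$ samples can be necessary.

The second result explains why we optimize over policies with memory, and why $\varepsilon$ is held fixed.

**Proposition 2.** *Consider uniform posteriors on explicit lists of models satisfying A.1 and A.2 with $\kappa=2$.*

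*(a) For some $\varepsilon_0>0$, approximating the best Markov value to within $\varepsilon_0$ is NP-hard, even for $H=4$.*

*(b) Approximating $\mu^*$ to inverse-polynomial accuracy is NP-hard.*

Both proofs are in Appendix F.

## 7 Conclusion

For finite processes with bounded reward and a common likelihood ratio budget, overlap between models makes Bayesian control tractable at every fixed accuracy. Logarithmically many posterior samples serve all policies, and a near-optimal policy can be found in polynomial time.

We have not determined the best dependence on $\kappa$ and $\varepsilon$. Continuous state spaces, including the fermentation model of Zheng et al. (2021), are also outside the scope of our theorems.

# Appendices

We use symmetrization, the bounded differences inequality and the Gaussian maximal inequality in their standard forms (Boucheron et al. 2013).

## A Proof of Lemma 1

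(a) Fix $b$ and $x$ with $\beta(x)\le K$. Let $\ell$ be the original ratio and $\ell'$ its clipped version. Expectations here are under $p_0(\cdot|x)$. We have $\mathbb E\ell=1$ and $\mathrm{Var}\,\ell\le\chi_B(x)\le\beta(x)/4$.

Checking the two clipped ranges separately gives $|\ell'-\ell|\le2(\ell-1)^2/K$. Hence
$$|\mathbb E\ell'-1|\le\mathbb E|\ell'-\ell|\le2\chi_B(x)/K\le1/2 .$$
It follows that $\lambda_b=\ell'/\mathbb E\ell'$ lies in $[1/(3K),4K]$. Clipping does not increase variance, so $\mathrm{Var}\,\lambda_b\le4\chi_B(x)\le\beta(x)$. Since $\mathbb E|\lambda_b-\ell'|=|1-\mathbb E\ell'|$, we also obtain
$$\mathbb E|\lambda_b-\ell|\le4\chi_B(x)/K.\tag{5}$$

(b) The event $\{C_t\le K\}$ is determined before $s_{t+1}$ is drawn, so $L_t(b)$ is a martingale. By (a),
$$\mathbb E\lambda_b^2\le e^{\beta(x)},\qquad \mathbb E\lambda_b^{-1}=1+\mathbb E\big[(\lambda_b-1)^2/\lambda_b\big]\le e^{J\beta(x)}.$$
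Let $C_t'\le K$ be the sum of $\beta(x_i)$ over the steps $i\le t$ with $C_i\le K$. Then $L_t(b)^2e^{-C'_t}$ and $L_t(b)^{-1}e^{-JC'_t}$ are supermartingales. This gives both bounds.

(c) The measure $q\,h_0L_H(b)$ is the law of a process that uses the kernel $p_0\lambda_b$ while $C_t\le K$, and $p_0$ afterwards. Couple it maximally, step by step, with the process under $\omega_b$.

By A.2, $\mathbb E^\pi_{\omega_b}C_H\le4\kappa+1$. By Markov's inequality and (5), the coupling fails with probability at most
$$\frac{4\kappa+1}{K}+\frac{2\kappa}{K}\le\frac{3\eta}2 .$$
The $L^1$ distance is at most twice this probability. ∎

## B Proof of Lemma 2

**Step 1: Construction of $F$.** Let $T=\{a:\langle a,z\rangle\le N(z)\text{ for all }z\}$. This is a compact, convex, symmetric subset of the unit ball, and $N(z)=\max_{a\in T}\langle a,z\rangle$. Define
$$\Phi(z)=\max_{a\in T}\big(\langle a,z\rangle-\tfrac12\|a\|^2\big).$$
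Then $\Phi$ is convex and $0\le\Phi\le N$. If $\|m\|\le1$ and $a^*$ attains $N(m)$, the choice $a=N(m)a^*$ gives $\Phi(m)\ge N(m)^2/2$.

The gradient of $\Phi$ is the Euclidean projection $P$ onto $T$. This map is 1-Lipschitz and satisfies $\|P(z)\|\le1$. Thus the weak Hessian of $\Phi$ has a Borel version $W$ with $0\preceq W(z)\preceq I$ for all $z$.

Let $G$ be a standard Gaussian vector, and set
$$\gamma=\frac{\alpha}{2w\sqrt B},\qquad F(m)=2\,\mathbb E\Phi(m+\gamma G).$$
Jensen's inequality gives $F\ge2\Phi$. Also $F(m)\le2N(m)+2\gamma\,\mathbb EN(G)\le2N(m)+\alpha$. This proves (2).

**Step 2: Construction of $N'$.** The function $F$ is smooth, with Hessian $2\,\mathbb EW(m+\gamma G)$. Let $v$ have density $2(1-v)$ on $[0,1]$, and take $\delta$, $v$ and $G$ independent. Put $D_\delta=\mathrm{diag}(\delta)$ and
$$Q_\delta(m)=\beta_\delta^{-1}\,\mathbb E\big[D_\delta\,W\big(m\odot(\mathbf 1+v\delta)+\gamma G\big)\,D_\delta\big].$$
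Then $0\preceq Q_\delta(m)\preceq\beta_\delta^{-1}\mathbb ED_\delta^2\preceq I$. Since $\mathbb E\delta=0$, Taylor's formula with integral remainder gives
$$\mathbb EF(m+m\odot\delta)=F(m)+\beta_\delta\,m^\top Q_\delta(m)\,m .$$
Define
$$N'(z)^2=\max_{\delta\in\mathcal D}\ \sup_{\|m\|\le1}z^\top Q_\delta(m)z .$$
This is a seminorm with $N'\le\|\cdot\|$, and (3) holds. It remains to bound $\mathbb EN'(g)$.

**Step 3: A trace bound.** Fix $\|m\|\le1$. Write $y=m\odot\delta$ and $\delta^2=\delta\odot\delta$. Gaussian integration by parts gives
$$\beta_\delta\,\mathrm{tr}\,Q_\delta(m)=\gamma^{-1}\,\mathbb E\big\langle\delta^2\odot G,\ P(m+vy+\gamma G)\big\rangle .$$
Replace $P(m+vy+\gamma G)$ by $P(m+\gamma G)$. Since $P$ is 1-Lipschitz and $|\delta_b|\le J$, this changes the expectation by at most
$$\big(\mathbb E\|\delta^2\odot G\|^2\big)^{1/2}\big(\mathbb E\|y\|^2\big)^{1/2}\le(J^2B\beta_\delta)^{1/2}\beta_\delta^{1/2}=J\beta_\delta\sqrt B .$$
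After the replacement, the expectation equals $\mathbb E\langle(\mathbb E\delta^2)\odot G,P(m+\gamma G)\rangle$, which is at most $\beta_\delta\sqrt B$. Therefore
$$\mathrm{tr}\,Q_\delta(m)\le\frac{(J+1)\sqrt B}{\gamma}\le\frac{4JwB}{\alpha}.\tag{6}$$

**Step 4: Uniformity in $m$.** Put $\gamma_1=\gamma/J$. Since $|1+v\delta_b|\le J$, the numbers $\zeta_b=\big(\gamma^2-\gamma_1^2(1+v\delta_b)^2\big)^{1/2}$ are real. Let $G_1,G_2$ be independent standard Gaussian vectors. Given $(\delta,v)$,
$$m\odot(\mathbf 1+v\delta)+\gamma G\ \overset{d}{=}\ (m+\gamma_1G_1)\odot(\mathbf 1+v\delta)+\zeta\odot G_2 .$$
Thus $Q_\delta(m)=\mathbb EA_\delta(m+\gamma_1G_1)$, where
$$A_\delta(z)=\beta_\delta^{-1}\,\mathbb E\big[D_\delta\,W\big(z\odot(\mathbf 1+v\delta)+\zeta\odot G_2\big)D_\delta\big],\qquad0\preceq A_\delta(z)\preceq I .$$

Let $\psi_\delta(z,g)=\frac14g^\top A_\delta(z)g-\frac12\mathrm{tr}\,A_\delta(z)$. For each eigenvalue $a\in[0,1]$ of $A_\delta(z)$ we have $(1-a/2)^{-1/2}\le e^{a/2}$. Hence $\mathbb E_ge^{\psi_\delta(z,g)}\le1$.

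The Donsker–Varadhan inequality states that $\mathbb E_{\rho}\psi\le\mathrm{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^\psi$. Apply it with $\rho=\mathcal N(m,\gamma_1^2I)$ and $\rho_0=\mathcal N(0,\gamma_1^2I)$. For every $g$, every $\delta\in\mathcal D$ and every $\|m\|\le1$,
$$\tfrac14g^\top Q_\delta(m)g\le\tfrac12\mathrm{tr}\,Q_\delta(m)+\frac1{2\gamma_1^2}+\ln\sum_{\delta'\in\mathcal D}\mathbb E_{z\sim\rho_0}e^{\psi_{\delta'}(z,g)} .$$
The last term depends on neither $m$ nor $\delta$. By Jensen's inequality, its mean over $g$ is at most $\ln n$. Taking suprema and using (6),
$$\mathbb EN'(g)^2\le\frac{8JwB}{\alpha}+\frac{8J^2w^2B}{\alpha^2}+4\ln n\le\frac{20J^2wB}{\alpha^2}.$$
Hence $N'$ is $(5J\sqrt w/\alpha)$-thin. ∎

## C Proof of Theorem 1

Let $k$ be the smallest integer for which $\alpha=2^{-k}$ satisfies $\alpha\le\eta^2/(28R^2e^{2K})$. Set
$$\Lambda=\frac{5J}{\alpha},\qquad w_j=\Lambda^2\Big(\frac{\alpha}{\Lambda^2}\Big)^{2^{k-j}}\quad(0\le j\le k),\qquad c(\kappa,\varepsilon)=\frac6{w_0^2}.$$
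Then $w_{j+1}=\Lambda\sqrt{w_j}$ and $w_0\le\dots\le w_k=\alpha$. Since $k=O(K)$, we have $c(\kappa,\varepsilon)\le\exp\exp O(K)$.

**Step 1: Symmetrization.** Let $\mathcal R$ consist of the constant 1 and the functions $r(x;\cdot)/\bar r(x)$ with $\bar r(x)>0$. For a signed measure $\zeta$ on $\Omega$, define the seminorm
$$\|\zeta\|_*=\sup_\pi\sum_\tau q(\tau;\pi)\max_{\rho\in\mathcal R}\Big|\int\rho(\omega)h(\tau;\omega)\,\zeta(d\omega)\Big| .$$
By A.1, $\|\nu_B-\nu\|_*$ bounds both quantities in the theorem.

Given the sample, define a seminorm on $\mathbb R^B$ by
$$N_0(z)=B^{-1/2}\max_{\rho\in\mathcal R}\Big|\sum_b\rho(\omega_b)z_b\Big| .$$
It is $w_0$-thin, because $\mathbb EN_0(g)\le\sqrt{2\ln(2n+2)}\le\sqrt{6\ln n}\le w_0\sqrt B$.

Let $\sigma$ be a uniform sign vector and put $m_t=\sigma\odot L_t/(R\sqrt B)$. Symmetrization, followed by Lemma 1(c), gives
$$\mathbb E\|\nu_B-\nu\|_*\le2\Big(3\eta+\mathbb E\sup_\pi R\,\mathbb E_0^\pi N_0(m_H)\Big).\tag{7}$$
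The outer expectation on the right is over the sample and $\sigma$. We now fix the sample.

**Step 2: A Lyapunov function.** Let $\mathcal D$ consist of the random vectors $(\lambda_b(x,s')-1)_b$ with $s'\sim p_0(\cdot|x)$, one for each $x$ with $\beta(x)\le K$. By Lemma 1(a), they satisfy the hypotheses of Lemma 2 with $\beta_\delta=\beta(x)$.

Apply Lemma 2 repeatedly, starting from $N_0$. For $j=0,\dots,k-1$, it turns the $w_j$-thin seminorm $N_j$ into a function $F_j$ and a $w_{j+1}$-thin seminorm $N_{j+1}$. Define
$$V=\alpha+\sum_{j=0}^{k-1}2^{-j}F_j .$$
This function depends on neither $\sigma$ nor $\pi$.

For $\|m\|\le1$ we have $N_j(m)^2\le F_j(m)$ when $j<k$, and $N_k(m)^2\le1$. Since $\alpha=2^{-k}$, inequality (3) gives
$$\mathbb EV(m+m\odot\delta)\le V(m)+\beta_\delta\sum_{j=0}^{k-1}2^{-j}N_{j+1}(m)^2\le(1+2\beta_\delta)V(m).\tag{8}$$

Comparing random signs with Gaussians gives $\mathbb E_\sigma N_j(m_0)\le\sqrt{\pi/2}\;w_j/R\le\alpha$. By (2), it follows that $\mathbb E_\sigma V(m_0)\le7\alpha$.

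**Step 3: Stopping.** Fix $\sigma$ and $\pi$. Let $t^*$ be the first time at which $\|m_t\|>1$.

The vector $m_t$ moves only while the clock is at most $K$. Hence (8) gives $\mathbb E_0^\pi V(m_{H\wedge t^*})\le e^{2K}V(m_0)$. Since $V\ge0$, and $V\ge N_0^2$ on the unit ball,
$$\mathbb E_0^\pi[N_0(m_H);\,t^*>H]\le e^K\sqrt{V(m_0)} .$$

By Lemma 1(b), $\mathbb E_0^\pi\|m_H\|^2\le e^K/R^2$. By Doob's inequality, the event $\{t^*\le H\}$ also has probability at most $e^K/R^2$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_0^\pi[N_0(m_H);\,t^*\le H]\le e^K/R^2 .$$

Neither bound depends on $\pi$. Therefore
$$\mathbb E_\sigma\sup_\pi R\,\mathbb E_0^\pi N_0(m_H)\le Re^K\sqrt{7\alpha}+\frac{e^K}{R}\le\frac\eta2+\frac\eta4 .$$
Substituting into (7) gives $\mathbb E\|\nu_B-\nu\|_*\le8\eta$.

**Step 4: Concentration.** Changing one sampled model changes $\|\nu_B-\nu\|_*$ by at most $2/B$. By the bounded differences inequality,
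$$\Pr\big(\|\nu_B-\nu\|_*>13\eta\big)\le\exp(-25B\eta^2/2)\le n^{-2},$$
where the last step uses $w_0\le\eta$. Finally, $13\eta\le\varepsilon/3$. ∎

## D Proof of Theorem 2

**Step 1: The shifted objective is accurate.** We claim that every policy, including one that observes $\xi$, satisfies
$$|\hat\mu(\pi)-\mu(\pi;\nu_B)|\le6\eta.\tag{9}$$
By Lemma 1(b,c) and A.1, $\mu(\pi;\nu_B)$ is within $3\eta$ of
$$\mathbb E_0^\pi\sum_t\frac1B\sum_br(x_t;\omega_b)L_{t-1}(b).$$
By A.1, it therefore suffices to show for each $b$ that
$$\mathbb E_0^\pi\max_t\big|\varphi(\xi_b+\ln L_t(b))-L_t(b)\big|\le3\eta .$$

Removing $\xi_b$ costs at most $R\,\mathbb E\,\mathrm{dist}(\xi_b,0)\le\eta$. The remaining error vanishes unless $L_t(b)$ leaves $[e^{-a_0},R]$. Let $L^*=\max_tL_t(b)$.

- On $\{L^*>R\}$ the error is at most $L^*$. By Doob's $L^2$ inequality, this contributes at most $\mathbb E_0^\pi(L^*)^2/R\le4e^K/R=\eta$.
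- Otherwise the error is at most $R$. Doob's inequality for the submartingale $1/L_t(b)$ bounds the probability of a downward exit by $e^{JK-a_0}=\eta/R$. This contributes at most $\eta$.

This proves (9).

**Step 2: Every policy gives a feasible point.** For Hermitian $X$ we have
$$\int X[u]\,du=\mathrm{tr}X,\qquad\int|X[u]|\,du\le\|X\|_{\rm tr},\qquad X[u-\Delta]=(U_\Delta XU_\Delta^*)[u].\tag{10}$$
The first identity is the orthogonality of characters. The inequality follows by splitting $X$ into its positive and negative parts. The last identity follows from $e(u-\Delta)=U_\Delta^*e(u)$.

For a policy $\pi$ that does not observe $\xi$, set
$$X_{t,y,a}=d^{-1}\,\mathbb E_0^\pi\big[\mathbf 1\{y_t=y,\,a_t=a\}\,e(\ln L_{t-1})\,e(\ln L_{t-1})^*\big].$$
These matrices are positive semidefinite and have trace at most 1. All residuals $Z_{t,y}$ vanish. Moreover, $X_{t,y,a}[u]$ is the joint density of $(y_t,a_t,u_t)$. Hence $\Psi(X)=\hat\mu(\pi)$.

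**Step 3: Every feasible point gives a policy.** Let $X$ be feasible. Let $\varrho_{t,y,a}$ be the joint density of $(y_t,a_t,u_t)$ under $\pi_X$ and the reference model. Put
$$\mathcal E_t=\sum_{y,a}\int\big|\varrho_{t,y,a}(u)-X_{t,y,a}[u]\big|\,du,\qquad\mathcal E_0=0 .$$
At each $(y,u)$, both densities are divided among the actions in the proportions prescribed by $\pi_X$. So $\mathcal E_t$ also equals the $L^1$ distance between their sums over $a$.

A transition does not increase $L^1$ distance. Together with (10), this gives
$$\mathcal E_t\le\mathcal E_{t-1}+\sum_y\|Z_{t,y}\|_{\rm tr}.$$
Since $|f_x|\le R$, the first term of (4) differs from $\hat\mu(\pi_X)$ by at most
$$R\sum_t\mathcal E_t\le RH\sum_{t,y}\|Z_{t,y}\|_{\rm tr}.$$
Thus $\hat\mu(\pi_X)\ge\Psi(X)$.

**Step 4: Optimality.** Let $\pi^*$ be Bayes-optimal. By Steps 2 and 3, the output of the algorithm satisfies $\hat\mu(\pi_X)\ge\hat\mu(\pi^*)-\eta$. On the event of Theorem 1, inequality (9) gives
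$$\mu^*-\mu(\pi_X;\nu)\le2(\varepsilon/3+6\eta)+\eta\le\varepsilon .$$

**Step 5: Running time.** The matrix dimension is $d=M^B\le Mn^{c(\kappa,\varepsilon)\ln M}$, and there are at most $n(HK+2)$ matrices. The linear part of (4) needs only one-dimensional Fourier coefficients of $\varphi$, which have closed forms.

The feasible set is a product of sets $\{X\succeq0,\ \mathrm{tr}X\le1\}$. It has polynomial diameter and contains an explicit ball of inverse-polynomial radius. The objective is concave and has a polynomial Lipschitz constant. The ellipsoid method therefore finds a feasible $\eta$-maximizer in polynomial time (Grötschel et al. 1988).

Executing the policy requires $B$ one-dimensional draws, followed by $|\mathcal A|$ quadratic forms of dimension $d$ at each stage. ∎

## E Proofs of Corollaries 1 and 2

**Corollary 1.** We use the multiplicative weights method of Freund and Schapire (1999). For payoffs in $[-1,1]$ and $T=O(\varepsilon^{-2}\ln(2|\Omega|))$ rounds, it produces distributions $\nu_i$ on $\Omega$ such that, for any responses $\pi_i$,
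$$\min_\omega\frac1T\sum_i\mu(\pi_i;\omega)\ge\frac1T\sum_i\mu(\pi_i;\nu_i)-\varepsilon .$$

Obtain $\pi_i$ by running Algorithm 1 on $\nu_i$ independently $O(\ln(2T))$ times and keeping the best output. Estimate all required values to within $\varepsilon$ by simulation. Polynomially many runs suffice for all these steps to succeed with probability at least $2/3$, and estimation adds $O(\varepsilon)$ to the bounds.

Each $\mu(\pi_i;\nu_i)$ is then at least $\max_\pi\min_\omega\mu(\pi;\omega)-O(\varepsilon)$. So the uniform mixture of the $\pi_i$ is $O(\varepsilon)$-optimal. Rescaling $\varepsilon$ completes the proof. ∎

**Corollary 2.** Let the state be the last outcome, and let $p_0$ be a fair coin. Then $\chi(x)\le4b_0^2/H$, so A.2 holds with $\kappa=4b_0^2$. The rewards $r(x;\omega)=\omega_a/(b_0H)$ satisfy A.1. The expected number of successes is $H/2+b_0\sqrt H\,\mu(\pi;\nu)$. Apply Theorem 2. ∎

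## F Proofs of Propositions 1 and 2

**Proposition 1.** The construction follows the recursion used for private information retrieval by Kushilevitz and Ostrovsky (1997).

Take a complete $k$-ary tree of depth $j$. There is one stage for each internal node, with children before parents. States are signs, and actions are vectors $a\in\{\pm1\}^k$. A final stage pays 1 if the state is $+1$. Under $p_0$, every new state is uniform.

A model is a pair $(u,y)$ consisting of a leaf and a sign. At a node whose $i$-th child is $u$ or an ancestor of $u$, the next state is $a_i$. At the root, this state is also multiplied by $y$. All other transitions are uniform. Each model thus deviates from $p_0$ at exactly $j$ stages, with divergence 1 at each. For $j=1$ this is the same stage for all models. This proves (a).

For a labeling $f$ of the leaves by signs, let $\nu_f$ choose $u$ uniformly and set $y=f(u)$. A policy that knows $f$ earns 1. At parents of leaves it plays the labels, and at higher nodes it plays the signs observed at the children.

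Now draw $f$ uniformly. Unless the true leaf appears among the $B$ samples, its sign is independent of the returned policy, and the expected reward is $1/2$. The average value is therefore at most $1/2+B/(2k^j)\le3/4$. This proves (b). ∎

**Proposition 2.** For some $\varepsilon_1>0$, it is NP-hard to approximate the maximum fraction of cut edges in a cubic graph to within $\varepsilon_1$ (Alimonti and Kann 2000). Fix such a graph with $m$ vertices, and call this fraction $\mathrm{cut}^*$.

(a) We adapt the vertex–edge encoding of Alon and Naor (2006). Let $(\omega_u)$ be pairwise independent uniform signs indexed by the vertices. A Hadamard matrix realizes them with at most $2m$ models. Actions are signs, and the four stages are as follows.

1. Move to a uniform vertex $u$.
2. On action $a$, move to $(e,z)$, where $e$ is a uniform edge at $u$ and $z=a\omega_u$.
3. At $(e,z)$, with $e=(u,v)$ in a fixed orientation, action $a'$ leads to success with probability $\frac12+\frac14a'(\omega_u-\omega_v)$.
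4. Pay 1 for success.

In the reference model, $z$ and success are fair coins. Thus A.2 holds with $\kappa=2$.

A Markov policy has a mean action $\bar a_u\in[-1,1]$ at $u$. At $(e,z)$ its mean action is $c_0(e)+c_1(e)z$, where $|c_0|+|c_1|\le1$. Given $e$, each endpoint is equally likely to be the previous state. By pairwise independence, the value is
$$\frac12+\frac18\operatorname*{avg}_{e=(u,v)}c_1(e)(\bar a_u-\bar a_v).$$
Its maximum is $1/2+\mathrm{cut}^*/4$, which proves (a).

(b) At stage $t\le m$, the controller chooses a sign $a_t$ for vertex $t$. Under $p_0$, the process stays in its initial state with probability $1-1/m$ and otherwise enters an absorbing goal. A final stage pays 1 at the goal.

A model consists of an edge $\{u,v\}$ and a sign $y$. It multiplies the probability of staying by a further factor $1-1/m$ whenever $t\in\{u,v\}$ and $a_t=y$. Then $\chi(x)\le(m-1)/m^2$, so A.2 holds.

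Before absorption the controller observes nothing, so a deterministic policy amounts to a cut. Averaged over $y$, the extra factor is $1-1/m$ for a cut edge and $1-1/m+1/(2m^2)$ for an uncut edge. Therefore
$$\mu^*=1-\Big(1-\frac1m\Big)^m\Big(1-\frac1m+\frac{1-\mathrm{cut}^*}{2m^2}\Big).$$
Since $(1-1/m)^m\ge1/4$, approximating $\mu^*$ to within $\varepsilon_1/(8m^2)$ approximates $\mathrm{cut}^*$ to within $\varepsilon_1$. ∎
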